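# A short proof of the optimal time allocation for testing an entangled state with Poisson counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity of a photon-pair source can be tested by dividing a fixed time among coincidence, anti-coincidence and total flux measurements. Hayashi, Tomita and Matsumoto found the division that minimizes the asymptotic variance when the flux is unknown. Their result, including dark counts, is derived here by evaluating the Fisher information form at one explicit vector. The same evaluation identifies every optimal allocation. The critical fidelity at which the optimum changes is given in closed form.

## I. Introduction

A source of entangled photons has to be certified before it is used. For this purpose one needs only its fidelity $F$ with the target state, and not the whole density matrix. Barbieri et al. [3] measured an entanglement witness with a few local settings, and Hayashi, Matsumoto and Tsuda [4] optimized local tests on a given number of copies. In an optical experiment, however, the number of emitted pairs is random and their mean flux $\lambda$ is often unknown. The quantity that the experimenter can allocate is time.

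Hayashi, Tomita and Matsumoto [1] formulated this problem in terms of Poisson counts. Their principal result, called Design I, is the optimal division of time among three measurements when $\lambda$ is unknown. Below a critical fidelity, one should combine anti-coincidence counts with coincidence counts. Above it, one should combine them with the total flux. The critical fidelity is about $0.899519$ without dark counts, and the second regime disappears when the dark count rate is large enough. The companion experiment [2] quotes this result from [1].

The proof in [1] maximizes a rational function on the triangle of allocations. Two lemmas solve the problem on the edges. Two more use a change of variables to show that the maximum lies on the boundary. Two further appendices then compare the three edge values. We know of no other proof in the literature.

In the theory of experimental design, this is a $c$-optimal design problem. It could also be solved by invoking Elfving's theorem [5] and finding where a ray leaves the convex hull of six points, or by solving the equivalent linear program [7, 8].

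The proof given here needs no reduction to the boundary, no optimization on the edges and no general design theorem. We exhibit a displacement of $(F,\lambda)$ that changes each count rate by at most its square root. It bounds the information of all allocations at once, and the equality conditions are the optimal allocations.

The principle of bounding all designs by one vector is classical. It is the elementary half of the duality behind Elfving's theorem and the minimax method of Kiefer and Wolfowitz [6]; see also [8, Theorem 3.3]. Our contribution is the explicit vector, which treats both regimes and all dark count rates together.

Section II describes the counts, and Section III defines the figure of merit. Section IV states the theorem and recovers the formulas of [1]. Sections V–VII record the remaining allocation results of [1] for completeness. Appendix A contains the entire proof of the theorem. Appendix B applies the same argument to pairs of measurements.

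## II. Testing scheme with Poisson counts

Let $\sigma$ be the state of a pair, and let
$$F=\langle\Phi^{(+)}|\sigma|\Phi^{(+)}\rangle,\qquad |\Phi^{(+)}\rangle=\frac{|HH\rangle+|VV\rangle}{\sqrt2}.$$
The task is to test $F\le F_0$ against $F>F_0$. We write $D,X$ for the diagonal polarizations and $R,L$ for the circular ones. Three measurements are available.

1. *Coincidence.* The time $t_1$ is shared equally among $HH,VV,DD,XX,RL,LR$. These six projections sum to $I+2|\Phi^{(+)}\rangle\langle\Phi^{(+)}|$.
2. *Anti-coincidence.* The time $t_2$ is shared equally among $HV,VH,DX,XD,RR,LL$. These sum to $2I-2|\Phi^{(+)}\rangle\langle\Phi^{(+)}|$.
3. *Total flux.* Pairs are counted without filters for the time $t_3$.

An allocation is a triple $t_1,t_2,t_3\ge0$ with a fixed sum $t>0$. Put
$$a=1+2F,\qquad b=2-2F,\qquad\text{so that } a+b=3.$$
The three counts are independent Poisson variables with means $r_it_i$, where
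$$r_1=\frac{\lambda a}{6}+\delta,\qquad r_2=\frac{\lambda b}{6}+\delta,\qquad r_3=\lambda+\delta_3. \tag{1}$$
Here $\delta,\delta_3\ge0$ are known dark count rates. Reference [1] introduces the model with $\delta_3=\delta$, but carries out the optimization with $\delta_3=0$. We allow any $\delta_3\ge 0$.

We assume $\lambda>0$ and $0\le F\le1$. We exclude only the point $F=1$, $\delta=0$, where $r_2=0$ and the Fisher information is undefined, here as in [1]. Throughout, $s_i:=\sqrt{r_i}>0$.

## III. Fisher information and asymptotic variance

A Poisson count with mean $r_it_i$ has the Fisher information matrix $t_i\nabla r_i\nabla r_i^{T}/r_i$. Hence the information matrix $J$ for $(F,\lambda)$ has the quadratic form
$$Q(x,y):=J_{FF}x^2+2J_{F\lambda}xy+J_{\lambda\lambda}y^2=\sum_{i=1}^3 t_i\frac{\rho_i^2}{s_i^2}, \tag{2}$$
where
$$\rho_1=\frac{\lambda x}{3}+\frac{ay}{6},\qquad \rho_2=-\frac{\lambda x}{3}+\frac{by}{6},\qquad \rho_3=y \tag{3}$$
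are the first-order changes of the rates under the displacement $(x,y)$ of $(F,\lambda)$.

As in [1], an allocation is judged by the asymptotic variance $1/f$ for $F$, where
$$f(t_1,t_2,t_3):=J_{FF}-\frac{J_{F\lambda}^2}{J_{\lambda\lambda}}. \tag{4}$$
If $J_{\lambda\lambda}=0$, then also $J_{F\lambda}=0$, and we set $f=J_{FF}$. Completing the square in $y$ gives
$$f\,x^2\le Q(x,y),\quad\text{with equality if and only if }\ \partial_yQ(x,y)=0. \tag{5}$$

This criterion is local. For the test of Section II, it is evaluated at $F=F_0$. With dark counts, the best allocation also depends on their size relative to $\lambda$.

## IV. Design I (unknown flux)

**Theorem.** *Let $m:=\min\{s_1,\ s_2+s_3/2\}$. Then*
$$\max_{t_1+t_2+t_3=t}f(t_1,t_2,t_3)=\frac{\lambda^2t}{(as_2+bm)^2}. \tag{6}$$
*An allocation attains the maximum if and only if*
$$t_1=0\ \text{ when } m<s_1,\qquad t_3=0\ \text{ when } m<s_2+s_3/2, \tag{7}$$
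*and*
$$\frac{at_1}{s_1}+\frac{6t_3}{s_3}=\frac{bt_2}{s_2}. \tag{8}$$

The proof is in Appendix A. Solving (7) and (8) gives
$$t_1:t_2:t_3=\begin{cases} bs_1:as_2:0 & \text{if } s_1\le s_2+s_3/2,\\[2pt] 0:6s_2:bs_3 & \text{if } s_1\ge s_2+s_3/2.\end{cases} \tag{9}$$
The optimum is unique when $s_1\ne s_2+s_3/2$. At equality, the optimal allocations form the segment joining these two.

The minimum in the definition of $m$ has a simple meaning. Apart from known dark counts, $r_1$ equals $r_3/2-r_2$. It can therefore be measured directly, with noise $s_1$, or through the other two measurements, with noise $s_2+s_3/2$. The optimal design takes the less noisy route.

To obtain the form given in [1], let $\delta_3=0$ and $\delta':=6\delta/\lambda$. The condition $s_1>s_2+s_3/2$ becomes
$$w:=\sqrt{1+2F+\delta'}-\sqrt{2-2F+\delta'}>\sqrt{3/2}. \tag{10}$$
The function $w$ is strictly increasing in $F$ and vanishes at $F=1/4$. Its value at $F=1$ is $\sqrt{3+\delta'}-\sqrt{\delta'}$, which decreases in $\delta'$ and equals $\sqrt{3/2}$ at $\delta'=3/8$. So (10) never holds when $\delta'\ge3/8$.

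For $\delta'<3/8$, it holds exactly when $F$ exceeds the root $F_{\delta'}\in(1/4,1)$ of $w=\sqrt{3/2}$. Substituting $w^2=3/2$ in the identity $(4F-1)^2=w^2(6+4\delta'-w^2)$ gives
$$F_{\delta'}=\frac{2+\sqrt{27+24\delta'}}{8}. \tag{11}$$
This expression is at least $1$ for $\delta'\ge3/8$. Thus, for every $\delta'$, Eq. (6) reads
$$\max f=\begin{cases}\dfrac{6\lambda^2t}{\bigl(a\sqrt{\lambda b+6\delta}+b\sqrt{\lambda a+6\delta}\bigr)^2} & \text{if } F\le F_{\delta'},\\[14pt] \dfrac{4\lambda^2t}{\bigl(b\sqrt\lambda+\sqrt{6(\lambda b+6\delta)}\bigr)^2} & \text{if } F>F_{\delta'}.\end{cases} \tag{12}$$
Equations (9) and (12), together with the critical dark count $3/8$, are the result of [1, Sec. VII].

Without dark counts, the critical fidelity is $(2+3\sqrt3)/8=0.899519\ldots$. The two values in (12) then reduce to
$$\frac{6\lambda t}{ab(\sqrt a+\sqrt b)^2}\qquad\text{and}\qquad\frac{4\lambda t}{b(\sqrt6+\sqrt b)^2},$$
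and the allocations reduce to $\sqrt b:\sqrt a:0$ and $0:\sqrt6:\sqrt b$.

For the model with $\delta_3=\delta$, Eqs. (6)–(9) hold as they stand, and the right side of (10) becomes $\sqrt{3/2+\delta'/4}$.

## V. Design II (known flux)

When $\lambda$ is known, the relevant information is
$$J_{FF}=\frac{\lambda^2}{9}\Bigl(\frac{t_1}{r_1}+\frac{t_2}{r_2}\Bigr).$$
As observed in [1], it is linear in the allocation, so all the time should go to the smaller of the two rates. Since $r_1-r_2=\lambda(4F-1)/6$, one should count anti-coincidences for $F>1/4$ and coincidences for $F<1/4$. The least variance is $9\min\{r_1,r_2\}/(\lambda^2t)$.

## VI. Comparison with equal allocation

The modified visibility method of [1] uses the allocation $(t/2,t/2,0)$. By (8), it can be optimal in Design I only if $bs_1=as_2$. Now
$$b^2r_1-a^2r_2=(b-a)\Bigl(\frac{\lambda ab}{6}+3\delta\Bigr),$$
and the last factor is positive. Hence Design I has strictly smaller variance whenever $F\ne1/4$, for all dark count rates. At $F=1/4$ the two allocations coincide.

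## VII. Design III (known flux, separate anti-coincidence vectors)

Suppose that the $j$th anti-coincidence vector has probability $\mu_j$ and is measured for the time $\tau_j$, where $\sum_j\tau_j=t$. Assume that the rates $\lambda\mu_j+\delta$ are positive. Since $1-F=\frac12\sum_j\mu_j$, the variance is
$$\frac1{4\lambda^2}\sum_{j=1}^6\frac{\lambda\mu_j+\delta}{\tau_j}\ \ge\ \frac1{4\lambda^2t}\Bigl(\sum_{j=1}^6\sqrt{\lambda\mu_j+\delta}\Bigr)^2$$
by the Cauchy–Schwarz inequality. Equality holds exactly for the Neyman allocation $\tau_j\propto\sqrt{\lambda\mu_j+\delta}$ [9]. This is the argument of [1], and we claim no simplification of it. That paper also proposes a two-stage procedure for estimating the weights and an accompanying modified likelihood ratio test, which we do not discuss.

## VIII. Conclusion

The optimal allocation for unknown flux follows from one evaluation of the Fisher information form. Both regimes are contained in the quantity $\min\{s_1,s_2+s_3/2\}$. Dark counts change the values of the $s_i$ but add no step to the proof.

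## Appendix A: Proof of the theorem

The idea is to lower $r_2$ by $s_2$ and then to raise $r_1$ as far as the constraints $|\rho_i|\le s_i$ permit. Take
$$x=\frac{as_2+bm}{\lambda}>0,\qquad y=2(m-s_2).$$
Since $a+b=3$, Eq. (3) gives
$$(\rho_1,\rho_2,\rho_3)=\bigl(m,\ -s_2,\ 2(m-s_2)\bigr).$$

By the definition of $m$, we have $0<\rho_1\le s_1$ and $\rho_3\le s_3$. Also $\rho_3=\min\{2(s_1-s_2),\,s_3\}>-s_3$, because
$$s_2^2-s_1^2=\frac{\lambda(1-4F)}{6}<\frac{s_3^2}{4}\quad\text{implies}\quad s_2<s_1+\frac{s_3}{2}. \tag{A1}$$
Therefore, by (5), every allocation satisfies
$$f\,x^2\ \le\ Q(x,y)=t_1\frac{\rho_1^2}{s_1^2}+t_2+t_3\frac{\rho_3^2}{s_3^2}\ \le\ t. \tag{A2}$$
This is the upper bound in (6).

The second inequality in (A2) is an equality exactly when $t_1\rho_1=t_1s_1$ and $t_3\rho_3=t_3s_3$, which is condition (7). In that case
$$3\,\partial_yQ=\frac{at_1\rho_1}{s_1^2}+\frac{bt_2\rho_2}{s_2^2}+\frac{6t_3\rho_3}{s_3^2}=\frac{at_1}{s_1}-\frac{bt_2}{s_2}+\frac{6t_3}{s_3}.$$
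By (5), the first inequality is then an equality exactly when (8) holds. The allocation (9) satisfies (7) and (8), so the bound is attained. $\square$

## Appendix B: Allocation between two measurements

The three restricted maxima computed in [1] were not needed above, but they follow in the same way. For $u,v>0$, the displacement $x=(av+bu)/\lambda$, $y=2(u-v)$ gives
$$(\rho_1,\rho_2,\rho_3)=\bigl(u,\,-v,\,2(u-v)\bigr).$$
In each row below, $|\rho_i|=s_i$ for both measurements in use. Thus $Q=t$ for every allocation obeying the restriction, and $\partial_yQ$ vanishes at the listed ratio. Equation (5) then gives the last column.

| Restriction | $(u,v)$ | $t_1:t_2:t_3$ | $\max f$ |
|---|---|---|---|
| $t_3=0$ | $(s_1,\ s_2)$ | $bs_1:as_2:0$ | $\lambda^2t/(as_2+bs_1)^2$ |
| $t_1=0$ | $(s_2+s_3/2,\ s_2)$ | $0:6s_2:bs_3$ | $\lambda^2t/(3s_2+bs_3/2)^2$ |
| $t_2=0$ | $(s_1,\ s_1+s_3/2)$ | $6s_1:0:as_3$ | $\lambda^2t/(3s_1+as_3/2)^2$ |

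By (A1), $as_2+bs_1<3s_1+as_3/2$. Hence combining coincidences with the total flux is always strictly worse than combining them with anti-coincidences.

## References

[1] M. Hayashi, A. Tomita and K. Matsumoto, *Statistical analysis on testing of an entangled state based on Poisson distribution framework*, arXiv:quant-ph/0608022 (2006).

[2] M. Hayashi, B.-S. Shi, A. Tomita, K. Matsumoto, Y. Tsuda and Y.-K. Jiang, *Hypothesis testing for an entangled state produced by spontaneous parametric down conversion*, arXiv:quant-ph/0603254 (2006).

[3] M. Barbieri, F. De Martini, G. Di Nepi, P. Mataloni, G. M. D'Ariano and C. Macchiavello, Phys. Rev. Lett. **91**, 227901 (2003).

[4] M. Hayashi, K. Matsumoto and Y. Tsuda, J. Phys. A **39**, 14427 (2006).

[5] G. Elfving, *Optimum allocation in linear regression theory*, Ann. Math. Statist. **23**, 255 (1952).

[6] J. Kiefer and J. Wolfowitz, *Optimum designs in regression problems*, Ann. Math. Statist. **30**, 271 (1959).

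[7] R. Harman and T. Jurík, *Computing c-optimal experimental designs using the simplex method of linear programming*, Comput. Statist. Data Anal. **53**, 247 (2008).

[8] G. Sagnol, *Computing optimal designs of multiresponse experiments reduces to second-order cone programming*, arXiv:0912.5467 (2009).

[9] J. Neyman, *On the two different aspects of the representative method*, J. R. Statist. Soc. **97**, 558 (1934).
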